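# Log-Linear Estimation and Learning over Networks without Mixing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Rahimian and Jadbabaie (2016) proposed log-linear belief updates by which networked agents compute a global maximum likelihood estimate and learn from intermittent data. We give short proofs of their convergence results that use neither Perron–Frobenius theory, nor eigenvectors, nor a limit theorem for Markov chains. The network enters through the solvability of one linear equation. The maximum likelihood theorem then follows from the binomial formula, with an explicit recovery time. One clause of that theorem, which says that tied maximizers receive equal limiting beliefs, is false. We give a counterexample, determine exactly when the clause holds, and restore it by a local rescaling. The same linear equation gives the two theorems on streaming data, including on periodic networks.

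*Index Terms*—Distributed Estimation, Social Learning, Log-Linear Updates, Maximum Likelihood, Poisson Equation.

## I. INTRODUCTION

Repeated averaging of opinions has been studied since DeGroot [1], and averaging the logarithms of beliefs is now a standard tool in distributed hypothesis testing [2], [3], [4], [5]. Rahimian and Jadbabaie [6] adapted it to agents whose data differ in amount, quality and arrival times. Their main result, [6, Theorem 1], says that a purely local update leads every agent to the maximum likelihood estimate for the pooled data. Their Theorems 2 and 4 treat streams of data.

The known proofs first find the limiting behavior of the powers of the weight matrix. For maximum likelihood estimation, [6] does this by the Perron–Frobenius theorem and an eigenvector expansion, and the later account in [7, Appendix D] also argues from the dominant eigenvalue. For streams, [6] combines convergence of the powers with Cesàro averaging. Periodic networks are covered by [3, Theorem 1], which uses the limits of the powers along residue classes of the period; see also [5, Theorem 5.2].

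This paper removes that first step. All we use about a power of the weight matrix is that it forms weighted averages.

### A. The Model, the Key Lemma and Organization

The agents $[n]=\{1,\dots,n\}$ are the vertices of a connected undirected graph with degrees $d_i$. The true state is $\theta\in\Theta$. As in [6], the matrix $A=[a_{ij}]$ has $a_{ij}=1/\max\{d_i,d_j\}$ on edges, zeros elsewhere off the diagonal, and $a_{ii}=1-\sum_{j\ne i}a_{ij}$. It is nonnegative and symmetric, and its rows and columns sum to one. We write $\mathbf 1$ for the all-ones vector and $\langle x\rangle=\frac1n\sum_i x_i$.

**Lemma 1** (Poisson Equation). *Every $x\in\mathbb R^n$ can be written as*
$$x=\langle x\rangle\mathbf 1+(I-A)h \tag{1}$$
*for a unique $h\in\mathbb R^n$ with $\min_i h_i=0$.*

We put $H(x)=\max_i h_i$. In each problem below, the first term of (1) produces the limit, while the contributions of the second largely cancel one another.

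Section II treats maximum likelihood estimation, and Sections III and IV treat streams. Section V compares the arguments with earlier ones and credits their ingredients. All proofs are in the appendix. Appendix A alone is the complete proof of the main theorem.

## II. MAXIMUM LIKELIHOOD ESTIMATION FROM INITIAL DATA

Let $\Theta$ be finite. Agent $i$ holds samples $s_i^1,\dots,s_i^{n_i}$ from $\ell_i(\cdot|\theta)$, with likelihood $\gamma_i(\hat\theta)=\prod_j\ell_i(s_i^j|\hat\theta)$. We take likelihoods to be positive, as [6] implicitly does; Appendix E removes this assumption. Put
$$\Lambda(\hat\theta)=\sum_i\log\gamma_i(\hat\theta),\qquad \Theta^\star=\arg\max\Lambda,\qquad \lambda_i(\hat\theta,\check\theta)=\log\frac{\gamma_i(\hat\theta)}{\gamma_i(\check\theta)}.$$
The sign $\propto$ denotes normalization over $\Theta$.

> Agent $i$ starts from $\mu_{i,0}\propto\gamma_i$ and, for $t\ge1$, sets
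> $$\mu_{i,t}(\hat\theta)\propto\mu_{i,t-1}(\hat\theta)\prod_{j=1}^n\mu_{j,t-1}(\hat\theta)^{a_{ij}}.\tag{I}$$

**Theorem 1** (Maximum Likelihood Estimation). *Under* (I), *for all data, all agents $i$, all $t\ge0$ and all states $\hat\theta,\check\theta$,*
$$\left|\frac1{2^t}\log\frac{\mu_{i,t}(\hat\theta)}{\mu_{i,t}(\check\theta)}-\frac{\Lambda(\hat\theta)-\Lambda(\check\theta)}{n}\right|\le\frac{H(\lambda(\hat\theta,\check\theta))}{\sqrt{t+1}}.\tag{2}$$
*Consequently $\mu_{i,t}(\hat\theta)\to0$ for every $\hat\theta\notin\Theta^\star$. If $\Theta^\star=\{\theta^\star\}$, then $\mu_{i,t}(\theta^\star)\to1$, and $\theta^\star$ is the unique maximizer of $\mu_{i,t}$ whenever*
$$t\ge T:=\max_{\hat\theta\ne\theta^\star}\left(\frac{nH(\lambda(\hat\theta,\theta^\star))}{\Lambda(\theta^\star)-\Lambda(\hat\theta)}\right)^2 .$$

This contains every assertion of [6, Theorem 1] except one, namely that $\mu_{i,t}$ tends to the *uniform* distribution on $\Theta^\star$ when there are ties. The account in [7, Appendix D] concludes only that the total belief on $\Theta^\star$ tends to one. The stronger assertion is in fact false, and the next result replaces it.

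**Proposition 1** (Ties).

*(a) There is a three-agent model in which, with probability $1/9$, two agents following* (I) *become certain of different members of $\Theta^\star$.*

*(b) All beliefs tend to the uniform distribution on $\Theta^\star$ if and only if, for all $\hat\theta,\check\theta\in\Theta^\star$, the vector $\lambda(\hat\theta,\check\theta)$ lies in the span of the eigenvectors of $A$ with negative eigenvalues. In particular, this holds if the tied states are tied at every agent.*

*(c) For all data, the rescaled beliefs $\tilde\mu_{i,t}\propto(\mu_{i,t})^{t^{1/3}/2^t}$ tend to the uniform distribution on $\Theta^\star$.*

Each agent can compute $\tilde\mu_{i,t}$ with no further communication and no knowledge of the network.

The time $T$ is quadratic in the inverse likelihood gap, but a logarithmic time follows as a consequence. The proof of (2) applies to any starting vector, so the powers of the symmetric matrix $(I+A)/2$ tend to zero on vectors with zero sum. Its norm $\alpha^\star$ on that subspace is therefore less than one, and the right side of (2) may be replaced by $(\alpha^\star)^t\|\lambda(\hat\theta,\check\theta)\|_2$. This is the correct form of [6, Eq. (12)], which omits a factor $2^t$. The omission makes the time in [6, Eq. (13)] too small, as Appendix B shows.

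## III. LEARNING FROM INTERMITTENT OBSERVATIONS

Let $\Theta$ again be finite. In each round $t\ge0$, agent $i$ receives a random number of samples, with finite mean $\nu_i$. Given their number, these are independent draws from $\ell_i(\cdot|\theta)$. The rounds are i.i.d., but the agents' data may be dependent within a round. Let $\gamma_{i,t}$ be the likelihood of agent $i$'s samples in round $t$, equal to one if there are none.

> Agent $i$ starts from $\mu_{i,0}\propto\gamma_{i,0}$ and, for $t\ge1$, sets
> $$\mu_{i,t}(\hat\theta)\propto\gamma_{i,t}(\hat\theta)\prod_{j=1}^n\mu_{j,t-1}(\hat\theta)^{a_{ij}}.\tag{II}$$

With the convention $0\cdot\infty=0$, define
$$K(\hat\theta)=\frac1n\sum_i\nu_i\,D_{KL}\big(\ell_i(\cdot|\theta)\,\big\|\,\ell_i(\cdot|\hat\theta)\big)\in[0,\infty].$$

**Theorem 2** (Intermittent Streams; [6, Theorem 2]). *Suppose $K(\hat\theta)>0$ for all $\hat\theta\ne\theta$. Under* (II), *almost surely and for every $i$, we have $\mu_{i,t}(\theta)\to1$ and*
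$$-\frac1t\log\big(1-\mu_{i,t}(\theta)\big)\to\min_{\hat\theta\ne\theta}K(\hat\theta).$$

Only a one-sided estimate is needed. Lemma 1 and convexity show that no agent rejects $\hat\theta$ at a rate below $K(\hat\theta)$. The sum of the agents' log-belief ratios is an ordinary random walk, so their average rate is exactly $K(\hat\theta)$. Hence no agent can be faster either.

The argument does not depend on aperiodicity. This matters for the weights used here: on a regular bipartite graph, such as an even cycle, $A^t$ has no limit.

## IV. ONLINE LEARNING OF EXPECTED VALUES

Now let $\Theta$ be arbitrary, and let $\ell(s|\theta)=\tau(s)e^{\alpha(\theta)\xi(s)-\beta(\alpha(\theta))}$ be a one-parameter exponential family. Its complete sufficient statistic $\xi$ has mean $m_\theta$ and variance $\sigma^2$. The agents observe i.i.d. samples $s_{i,t}$ from $\ell(\cdot|\theta)$.

> Agent $i$ starts from any real number $\mu_{i,0}$ and, for $t\ge1$, sets
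> $$\mu_{i,t}=\frac{t-1}{t}\sum_{j=1}^na_{ij}\mu_{j,t-1}+\frac1t\,\xi(s_{i,t}).\tag{III}$$

**Theorem 3** (Expected Values; [6, Theorem 4]). *Under* (III), *$\mu_{i,t}\to m_\theta$ almost surely for every $i$. For $t\ge1$ we have $\mathbb E\mu_{i,t}=m_\theta$ and $\operatorname{Var}\mu_{i,t}\le\sigma^2/t$.*

The remaining result of [6], its Theorem 3, is the usual eigenvalue bound for average consensus. We do not revisit it.

## V. CONCLUDING REMARKS

The earlier proof of the maximum likelihood theorem needs the primitivity of $I+A$, the Perron–Frobenius theorem and an eigenbasis, followed by separate norm estimates for the recovery time. One could instead use the elementary analysis of averaging in [8], which derives an identity for the decrease of the sample variance and then bounds that decrease from below. The proof here needs no contraction estimate. It consists of a dimension count and one finite identity, and that identity gives the limit, the recovery time and the repair for ties together. For streams, a one-line induction replaces the limits of matrix powers and the separate treatment of periodic chains.

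The ingredients are classical. Splitting a vector as in (1) is the device behind the standard proof of the mean ergodic theorem [9] and behind the use of the Poisson equation for Markov chains [10]. The smallness of $2^{-t}(I+A)^t(I-A)$ is known as asymptotic regularity [11], [12]. The exponential moment bound is Chernoff's method [13]. Convex comparison functions for averaging are developed in [14], and a fractional-moment martingale for the network average of the log-belief ratios appears in [15]. The rate in Theorem 2 is known from [3], [5], [6]. Our contribution is the combination of these tools into shorter proofs, together with the treatment of ties.

## APPENDIX
## PROOFS

### A. Proof of Lemma 1 and Theorem 1, Maximum Likelihood Estimation

*Lemma 1.* Suppose $Av=v$, and let $v_i$ be a largest entry of $v$. The terms of $\sum_ja_{ij}(v_i-v_j)=0$ are nonnegative, so every neighbor of $i$ also attains the maximum. By connectivity, $v$ is constant. Thus the kernel of $I-A$ is $\mathbb R\mathbf 1$, and its range has dimension $n-1$. Since the columns of $A$ sum to one, the range lies in the hyperplane of zero-sum vectors, and so equals it. Hence (1) has a solution, unique up to an additive constant. $\square$

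*Theorem 1.* Fix $\hat\theta,\check\theta$. Write $\lambda=\lambda(\hat\theta,\check\theta)$ and $\phi_{i,t}=\log(\mu_{i,t}(\hat\theta)/\mu_{i,t}(\check\theta))$. Taking logarithms in (I) gives $\phi_t=(I+A)^t\lambda$. Apply (1) to $\lambda$ and expand by the binomial formula:
$$\phi_t-2^t\langle\lambda\rangle\mathbf 1=(I+A)^t(I-A)h=\sum_{k=0}^{t+1}\left[\binom tk-\binom t{k-1}\right]A^kh.\tag{3}$$
Each entry of $A^kh$ is an average of entries of $h$, so it lies in $[0,H(\lambda)]$. The binomial coefficients rise from $0$ to $b=\binom t{\lfloor t/2\rfloor}$ and fall back to $0$. Hence the positive brackets add up to $b$ and the negative ones to $-b$. Every entry of (3) is therefore at most $bH(\lambda)$ in absolute value. Since $n\langle\lambda\rangle=\Lambda(\hat\theta)-\Lambda(\check\theta)$, inequality (2) follows from the familiar bound
$$\Big(\frac b{2^t}\Big)^2=\prod_{j=1}^{\lceil t/2\rceil}\Big(\frac{2j-1}{2j}\Big)^2\le\prod_{j=1}^{\lceil t/2\rceil}\frac{2j-1}{2j+1}\le\frac1{t+1}.$$

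Now take $\check\theta\in\Theta^\star$ and $\hat\theta\notin\Theta^\star$. By (2), $\phi_{i,t}\to-\infty$, so $\mu_{i,t}(\hat\theta)\le e^{\phi_{i,t}}\to0$. If $\Theta^\star=\{\theta^\star\}$, this gives $\mu_{i,t}(\theta^\star)\to1$, and (2) gives $\phi_{i,t}<0$ for $t\ge T$. $\square$

### B. Proof of Proposition 1, Ties

(a) Take the path $1-2-3$, for which
$$A=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$
Let $\Theta=\{0,1\}$. The agents observe independent bits that equal $\theta$ with probabilities $2/3$, $1/2$ and $1/3$. Under either state, all three bits equal $1$ with probability $1/9$. On this event $\lambda=\lambda(1,0)=(\log2,\,0,\,-\log2)^T$. Its entries sum to zero, so $\Theta^\star=\{0,1\}$. But $A\lambda=\lambda/2$, so $\phi_t=(3/2)^t\lambda$. Hence $\mu_{1,t}(1)\to1$ and $\mu_{3,t}(0)\to1$.

(b) By Theorem 1, the limits are uniform on $\Theta^\star$ exactly when $(I+A)^t\lambda(\hat\theta,\check\theta)\to0$ for all $\hat\theta,\check\theta\in\Theta^\star$. The matrix $A$ has an orthonormal eigenbasis with eigenvalues $a\in[-1,1]$, and $(1+a)^t\to0$ exactly when $a<0$.

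(c) By (2),
$$\log\frac{\tilde\mu_{i,t}(\hat\theta)}{\tilde\mu_{i,t}(\check\theta)}=t^{1/3}\,\frac{\Lambda(\hat\theta)-\Lambda(\check\theta)}n+O(t^{-1/6}).$$
For $\check\theta\in\Theta^\star$, this tends to $0$ if $\hat\theta\in\Theta^\star$ and to $-\infty$ otherwise. $\square$

To see that [6, Eq. (13)] fails, perturb the three probabilities in (a) so that $\lambda$ becomes $\lambda+\varepsilon\mathbf 1$, with $\varepsilon>0$ small. State $1$ is now the unique maximizer. Yet $\phi_{3,t}=2^t\varepsilon-(3/2)^t\log2$ stays negative until time $\log_{4/3}(1/\varepsilon)+O(1)$, whereas that equation promises recovery after time $\log_2(1/\varepsilon)+O(1)$.

### C. Proof of Theorem 2, Intermittent Streams

**Lemma 2.** *Let $\lambda_0,\lambda_1,\dots$ be i.i.d. random vectors in $\mathbb R^n$ with $\mathbb Ee^{\lambda_{i,0}}<\infty$ for each $i$. Let $\phi_{-1}=0$ and $\phi_t=A\phi_{t-1}+\lambda_t$. Then, almost surely and for every $i$,*
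$$\phi_{i,t}/t\to m:=\langle\mathbb E\lambda_0\rangle\in[-\infty,\infty).$$

*Proof.* Fix $r\in(0,1]$, put $c_i=\log\mathbb Ee^{r\lambda_{i,0}}\in\mathbb R$, and let $h$ solve (1) for $x=c$. The vectors $u_t=r\phi_t-(t+1)\langle c\rangle\mathbf 1-h$ satisfy
$$u_{-1}=-h\le0,\qquad u_t=Au_{t-1}+(r\lambda_t-c).$$
By independence, convexity and induction, in that order,
$$\mathbb Ee^{u_{i,t}}=\mathbb Ee^{\sum_ja_{ij}u_{j,t-1}}\le\sum_ja_{ij}\,\mathbb Ee^{u_{j,t-1}}\le1.$$
So $\mathbb P(u_{i,t}>2\log t)\le t^{-2}$, and the Borel–Cantelli lemma gives $\limsup_t\phi_{i,t}/t\le\langle c\rangle/r$ almost surely. Let $r$ decrease to $0$ along a sequence. We have $c_i/r\le\mathbb E[(e^{r\lambda_{i,0}}-1)/r]$, and the right side decreases to $\mathbb E\lambda_{i,0}$ by monotone convergence. Hence, almost surely,
$$\limsup_t\phi_{i,t}/t\le m\quad\text{for every } i.\tag{4}$$

If $m=-\infty$, we are done. Otherwise $\lambda_0$ is integrable. Since the columns of $A$ sum to one, $\sum_j\phi_{j,t}=\sum_{k=0}^t\sum_j\lambda_{j,k}$. The strong law of large numbers gives $\sum_j\phi_{j,t}/t\to nm$. Applying (4) to the agents other than $i$, we obtain
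$$\liminf_t\phi_{i,t}/t\ge nm-(n-1)m=m.\qquad\square$$

To prove the theorem, fix $\hat\theta\ne\theta$ and put
$$\lambda_{i,t}=\log\frac{\gamma_{i,t}(\hat\theta)}{\gamma_{i,t}(\theta)},\qquad\phi_{i,t}(\hat\theta)=\log\frac{\mu_{i,t}(\hat\theta)}{\mu_{i,t}(\theta)}.$$
Then (II) becomes the recursion of Lemma 2. Conditioning on the number of samples gives $\mathbb Ee^{\lambda_{i,0}}\le1$ and $m=-K(\hat\theta)$. Thus $\phi_{i,t}(\hat\theta)/t\to-K(\hat\theta)<0$ almost surely. Both claims now follow from the finite sum
$$\frac{1-\mu_{i,t}(\theta)}{\mu_{i,t}(\theta)}=\sum_{\hat\theta\ne\theta}e^{\phi_{i,t}(\hat\theta)}.\qquad\square$$

### D. Proof of Theorem 3, Expected Values

Put $\xi_t=(\xi(s_{i,t}))_{i\in[n]}$ and $z_t=t\mu_t$. Then $z_0=0$ and $z_t=Az_{t-1}+\xi_t$, so $z_{i,t}=\sum_{k=1}^t(A^{t-k}\xi_k)_i$. The $t$ summands are independent. Each is a weighted average of independent copies of $\xi$, so it has mean $m_\theta$ and variance at most $\sigma^2$. This proves the two moment statements.

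Next choose $\theta'$ with $\kappa=\alpha(\theta')-\alpha(\theta)\ne0$. If there is none, the family consists of one distribution, completeness makes $\xi$ almost surely constant, and there is nothing to prove. Otherwise $\mathbb Ee^{\kappa\xi}=e^{\beta(\alpha(\theta'))-\beta(\alpha(\theta))}<\infty$. Lemma 2 with $\lambda_t=\kappa\xi_{t+1}$ and $\phi_t=\kappa z_{t+1}$ gives $\mu_{i,t}\to m_\theta$ almost surely. $\square$

### E. Vanishing Likelihoods

Allow zero likelihoods, with $0^0=1$. Almost surely the true state has positive likelihood at every agent in every round, so all normalizations are defined.

Under (I), a state with $\gamma_j(\hat\theta)=0$ for some $j$ lies outside $\Theta^\star$. Its zero belief persists and spreads along one edge per round, reaching all agents by time $n-1$. Ratios between the other states obey the same recursion as before. Theorem 1 and Proposition 1 therefore hold almost surely, with (2) and $T$ restricted to those other states and with recovery for $t\ge\max\{T,n-1\}$.

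Under (II), if some $\lambda_{i,0}$ equals $-\infty$ with positive probability, then $K(\hat\theta)=\infty$. Replacing every $\lambda_{j,t}$ by $\max\{\lambda_{j,t},-M\}$ can only increase $\phi_t$. Applying Lemma 2 and letting $M\to\infty$ through the integers gives $\phi_{j,t}/t\to-\infty$ for all $j$, as Theorem 2 requires. $\square$
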